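# Optimal Linear Reconstruction from Threshold Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of learning a linear function $f:X\to[-1,1]$ to uniform accuracy $\varepsilon$ on an arbitrary compact set $X\subseteq\mathbb R^d$, using questions "is $f(x)\le p$?" with $x\in X$. Paes Leme and Schneider (2020) used $O(d\log(d/\varepsilon))$ queries and asked whether $O(d\log(1/\varepsilon))$ suffice. We give a randomized procedure that uses
$$d\log_2(1/\varepsilon)+\tfrac12\,d\log_2\log_2 d+O(d)$$
queries, and we prove that both leading terms are optimal, including their constants. We also determine the dependence on the failure probability, down to zero. The procedure rests on a John-type theorem for non-convex sets that controls radius, Gaussian width and volume at once.

## 1. Introduction

A seller who posts a price learns only whether the buyer's value lies above or below it. When that value is linear in the features of the product, one can choose a few products, binary search for the value of each, and extrapolate. This treats each binary search as a black box that returns an approximate value. It ignores two things that threshold queries allow:

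- The learner can place the thresholds at random. The rounding errors are then independent and tend to cancel.
- Each search can start from what the earlier ones found. Once $f(a)$ is known precisely, the values near $a$ are cheap.

We show that together these reduce the overhead per dimension from $\log d$ to $\log\log d$.

**Oracle model** A *threshold query* names $x\in X$ and $p\in\mathbb R$ and learns whether $f(x)\le p$. For comparison, a *costly zero order oracle* takes $x\in X$ and $t>0$, charges $c(t)$, and returns any number within $t$ of $f(x)$.

**Learning task** The set $X$ is known, compact, and spans $\mathbb R^d$, where $d\ge2$. The unknown is $f(x)=\langle v,x\rangle$ with $|f|\le1$ on $X$. For every such $f$, we must output, with probability at least $1-\delta$, a function $\hat f$ with $\sup_X|f-\hat f|\le\varepsilon$. We count the queries of the longest run. Throughout, $0<\varepsilon\le1/10$, $0\le\delta\le1/3$, $\log$ has base 2, and
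$$\kappa=\min\{d,\ \log(d/\delta)\},\qquad \|v\|=\max_{x\in X}|\langle v,x\rangle|,\qquad K=\{v:\|v\|\le1\}.$$
For $\delta=0$ we put $\kappa=d$. For $\delta>0$, *efficient* means time polynomial in $d$, $\log(1/\varepsilon)$ and $\log(1/\delta)$, in real arithmetic.

**Main Results and Techniques** The main theorem of Paes Leme and Schneider (2020) solves this task at cost $O(d\,c(\varepsilon/d))$. Known results on volumetric spanners improve this to $O(d\,c(\varepsilon/\sqrt d))$. For threshold queries, which motivated the problem, both bounds are of order $d\log(d/\varepsilon)$. We know of no better bound for general $X$, even with randomization.

Our first improvement is for convex sets.

**Theorem 1** *If $X$ is convex, $d\log(\sqrt\kappa/\varepsilon)+O(d)$ threshold queries suffice. The procedure is efficient given a linear optimization oracle for $X$.*

The proof measures $f$ along the axes of inertia of $K$. A non-convex set may have no points near those axes. Our main technical result shows that it still contains an equally good family of measurements. Here $g$ is a standard Gaussian vector, and $C$ denotes absolute constants.

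**Theorem 2** *For every $X$ there are $m\le5d$ points $x_i\in X$ and weights $\omega_i>0$ such that $M=\sum_i\omega_ix_ix_i^\top$ is invertible and*
$$\max_{x\in X}x^\top M^{-1}x\le1,\qquad \mathbb E\|M^{-1/2}g\|\le C\sqrt{\log d},\qquad \mathsf{Vol}(K)\sqrt{\det M}\le C^d .$$

This removes the convexity assumption. A *local oracle* for $X$ maximizes a linear function over the intersection of $X$ with a given ellipsoid. One is available when $X$ is an explicit finite set or a union of polynomially many convex bodies.

**Theorem 3** *For every $X$, $d\log(\sqrt\kappa/\varepsilon)+O(d)$ threshold queries suffice. Given a local oracle, there is an efficient procedure with $d\log(\kappa^{5/2}/\varepsilon)+O(d)$ queries.*

For $\delta=1/\mathrm{poly}(d)$, both bounds are $d\log(1/\varepsilon)+O(d\log\log d)$. The first is sharp, uniformly in $\varepsilon$ and $\delta$.

**Theorem 4** *For all large $d$ and all $\delta$, there is a finite $X\subset\mathbb R^d$ on which, for all $\varepsilon$, every procedure needs at least $d\log\big(\sqrt{\kappa/\log\kappa}\,/\varepsilon\big)-O(d)$ threshold queries.*

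The worst-case query complexity is therefore
$$d\log(1/\varepsilon)+\big(\tfrac12+o(1)\big)\,d\log\kappa\qquad(d\to\infty).$$
In particular, deterministic procedures need $\Omega(d\log(d/\varepsilon))$ queries, so the improvement requires randomness. It also requires leaving the black-box model, where the spanner bound is already optimal.

**Theorem 5** *Let $c$ be positive and non-increasing, with $c(t/2)\le A\,c(t)$ for all $t>0$. Let $X$ be the unit ball and $\varepsilon\le10^{-3}$. Every randomized adaptive procedure that succeeds with probability $2/3$ against every costly zero order oracle has cost $\Omega_A(d\,c(\varepsilon/\sqrt d))$.*

With the cost of binary search written as $c(t)=\log(1+1/t)$, these results answer all three parts of Question 4 of Paes Leme and Schneider. The two models differ. Cost $O(d\log(1/\varepsilon))$ is impossible for the ball in the oracle model, and it is impossible for general sets in the threshold model.

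### 1.1. Related Work

Barycentric spanners (Awerbuch and Kleinberg, 2008) and volumetric spanners (Hazan and Karnin, 2016) represent all of $X$ by a few of its points. Bhaskara et al. (2023) find $3d$ points for which the coefficients have $\ell_1$ norm at most $2\sqrt d$. This gives the bound $O(d\,c(\varepsilon/\sqrt d))$ quoted above; see also Barvinok (2014) and Krieg et al. (2024). We borrow determinant local search from this literature, and apply it to clusters of points that pay an opening fee. Gaussian width is used as a design criterion by Katz-Samuels et al. (2020), whose budget is a number of noisy samples. Ours is a log-determinant.

For the Euclidean ball, Paes Leme and Schneider already obtain $O(d\log(1/\varepsilon))$ threshold queries. Adaptive thresholds with Euclidean error also appear in Baraniuk et al. (2017). In the black-box model, the vertex index of Bezdek and Litvak (2007) corresponds to deterministic procedures with $c(t)=1/t$, and Filmus et al. (2026) study the ball at a fixed noise level.

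Our search combines subtractive dither (Schuchman, 1964) with weighted binary search in the spirit of Fredman (1976). The threshold lower bound uses the random polytope method of Gluskin (1981) and a product argument of the kind found in Nisan et al. (1999) and Drucker (2012).

## 2. Warm up: convex sets

**Notation** We write $|x|$ for the Euclidean norm and $|x|_M=(x^\top M^{-1}x)^{1/2}$ for positive definite $M$. We often use
$$(y+z)(y+z)^\top\preceq2yy^\top+2zz^\top.\tag{1}$$

We choose coordinates using the following estimate.

**Theorem 6 (Bizeul and Klartag, 2026; see Bizeul, 2026, Theorem 1.4)** *If the uniform distribution on the unit ball of a norm on $\mathbb R^d$ has identity covariance, then $\mathbb E\|g\|\le C\sqrt{\log d}$.*

The problem is invariant under linear changes of coordinates. In Sections 2 and 3 we may therefore assume $I\preceq\mathrm{Cov}(K)\preceq4I$. Such coordinates can be found efficiently by sampling (Lovász and Vempala, 2007). Then
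$$|x|\le1\ \ (x\in X),\qquad |v|\le4d\|v\|,\qquad \mathsf{Vol}(K)\le C^d,\qquad \mathbb E\|g\|\le C\sqrt{\log d}.\tag{2}$$
The first bound holds because $|x|^2\le x^\top\mathrm{Cov}(K)x\le1$. The second holds because a centered convex body with identity covariance has radius at most $d+1$. The third holds because Gaussians maximize entropy for a given covariance. The last follows from Theorem 6, since the expected norm of a centered Gaussian is monotone in its covariance.

We also fix $x_1,\dots,x_d\in X$ such that every point of $X$ is a combination of them with coefficients in $[-2,2]$. These can be found efficiently by linear optimization (Awerbuch and Kleinberg, 2008). Put $M_0=\sum_ix_ix_i^\top$. Then
$$|x|_{M_0}^2\le4d\ \ (x\in X),\qquad M_0^{-1}\preceq64d^3I,\tag{3}$$
where the second bound follows from $\|v\|^2\le4d\,v^\top M_0v$ and (2).

**Definition 7** *A* design *is an invertible matrix $M=\sum_{i=1}^mb_ib_i^\top$, where $m\le5d$ and each $b_i$ is a positive multiple of a point of $X$. The* radius *and* width *of a positive definite matrix are $\sigma(M)=\max_{x\in X}|x|_M$ and $w(M)=\mathbb E\|M^{-1/2}g\|$.*

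Both quantities decrease as $M$ grows in the semidefinite order, and $\sigma(M)\le\sqrt{\pi/2}\,w(M)$.

**Lemma 8** *Given a design $M$ with radius at most $\sigma$ and width at most $w$, we can reconstruct $f$ using*
$$\log\big(\mathsf{Vol}(K)\sqrt{\det M}\big)+d\log\frac{w+\sigma\sqrt\kappa}{\varepsilon}+O(d)$$
*threshold queries. The procedure is efficient given a linear optimization oracle for $X$.*

**Proof** Scale the $b_i$ by a common factor so that $w+\sigma\sqrt\kappa=\varepsilon/3$. It then suffices to use $\log(\mathsf{Vol}(K)\sqrt{\det M})+O(d)$ queries. Let $B$ be the matrix with rows $b_i$.

*Rounding.* Draw independent uniform $u_i\in[0,1]$. Let $r_i$ be the point of $u_i+\mathbb Z$ with $\langle b_i,v\rangle\in(r_i-\frac12,r_i+\frac12]$. We will find $r$ exactly and output $\hat v=M^{-1}B^\top r$.

The vector $\xi=r-Bv$ is uniform on $[-\frac12,\frac12)^m$, and the error is $F(\xi)=\|M^{-1}B^\top\xi\|$. The function $F$ is convex and $\sigma$-Lipschitz, and $\mathbb EF(g)\le w$. If $\kappa=d$, then always $F(\xi)\le\sigma\sqrt{5d}/2\le\varepsilon$.

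Otherwise, note that each $\xi_i$ is dominated in the convex order by $\frac12\mathrm{sign}(g_i)$, and hence by $g_i$. Gaussian concentration gives, for $s>0$,
$$\mathbb Ee^{sF(\xi)}\le\mathbb Ee^{sF(g)}\le e^{sw+s^2\sigma^2/2}.$$
So $F(\xi)\le w+\sigma\sqrt{2\ln(2/\delta)}\le\varepsilon$ with probability at least $1-\delta/2$.

*Searching.* For any real $t$, one threshold query decides whether $r_i\le t$. Let $Y=BV+g$, where $V$ is uniform on $2K$ and independent of $g\in\mathbb R^m$. We maintain a box $R=\prod_iI_i$ containing $r$, initially $\mathbb R^m$.

For each $i$ in turn, repeat the following. Compare $r_i$ with the median of $Y_i$ given $Y\in R$, and let $I'$ be the part of $I_i$ that contains $r_i$. If $I'$ has length less than 1, then $r_i$ is determined, and we move to the next coordinate without changing $R$. Otherwise replace $I_i$ by $I'$.

All but $m$ of the queries halve $\Pr[Y\in R]$. The sides of $R$ always have length at least 1, so $R$ contains a unit cube of points $y$ with $|y-Bv|_\infty\le3/2$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Since $v+K\subseteq2K$ and $K=-K$, the density of $Y$ at such a point is at least
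$$\frac{\int_K\varphi(y-Bv-Bz)\,dz}{2^d\,\mathsf{Vol}(K)}\ \ge\ \frac{e^{-9m/8}\int_K\varphi(Bz)\,dz}{2^d\,\mathsf{Vol}(K)}\ \ge\ \frac{C^{-d}\Pr[\|M^{-1/2}g\|\le1]}{\mathsf{Vol}(K)\sqrt{\det M}}.$$
The last probability is at least $1/2$ by Markov's inequality. This bounds $\Pr[Y\in R]$ from below and proves the query bound.

*Running time.* If $Q$ is the query bound, it suffices to use thresholds that leave conditional mass at most $2^{-1+1/Q}$ on each side. The law of $(V,Y)$ given $Y\in R$ is log-concave, and the oracle tests membership in $K$. Such thresholds can therefore be found efficiently by sampling. We allow all randomized computation a total failure probability of $\delta/2$, and stop any run that exceeds the query bound. ■

**Proof of Theorem 1** Let $a=\frac1d\sum_ix_i$ and $\rho=1/(16d^3)$. By (3), the coefficients of $\rho e_i$ in the basis $x_1,\dots,x_d$ have absolute value at most $1/(2d)$. So $a+\rho e_i$ has positive coefficients, and by convexity it is a positive multiple of a point of $X$.

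Take $b_0=\sqrt{2d}\,a/\rho$ and $b_i=\sqrt2(e_i+a/\rho)$. By (1), this design satisfies
$$I\preceq M\preceq4I+6d\rho^{-2}aa^\top.$$
Hence $\sigma(M)\le1$, $w(M)\le C\sqrt{\log d}$ and $\det M\le C^d$. Apply Lemma 8, noting that $\log d\le\kappa$. ■

## 3. Non-convex sets

In the last proof, one very precise measurement at $a$ made every direction available. A general set needs many such centers, at many scales. A center used at scale $2^{-j}$ costs about $j$ queries, so we require it to serve at least $j$ nearby points.

Changing the sign of $b_i$ does not change a design. In this section we may thus assume that $X=-X$ and $0\in X$. Write $X_j(a)=\{x\in X:|x-a|\le2^{-j}\}$.

**Definition 9** *A* star *of level $j\ge0$ consists of a center $a\in X$ and finitely many leaves $x\in X_j(a)$. The* spoke *of the leaf $x$ is $z=2^j(x-a)$. A* forest *is a finite list of stars, and its matrix is*
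$$S=M_0+\sum_{\text{spokes}}zz^\top.$$
*A forest is* pruned *if every spoke has $|z|_S^2>1/2$ and every star of level $j$ has at least $\max\{j,1\}$ leaves.*

**Lemma 10** *A pruned forest has at most $2d$ leaves, and it yields a design $M\succeq S$ with $\det M\le C^d$.*

**Proof** The first claim follows from $\sum_z|z|_S^2\le\mathrm{tr}(S^{-1}S)=d$. Put
$$M=M_0+\sum_{\text{leaves}}2\cdot4^j(xx^\top+aa^\top),$$
where $a$ and $j$ belong to the star of $x$. This uses at most $5d$ points. Write $n$ for the number of leaves of a star. Two applications of (1) give
$$S\preceq M\preceq M_0+4\sum_{\text{spokes}}zz^\top+\sum_{\text{stars}}6n4^jaa^\top.$$
Now use $\det(I+\sum_iy_iy_i^\top)\le\prod_i(1+|y_i|^2)$. All the vectors $x_i,z,a$ have length at most 1, and $1+6n4^j\le25^n$ because $j\le n$. Thus $\det M\le2^d5^{2d}25^{2d}$. ■

It remains to find a pruned forest of small width. Let $\lambda_j=2j+\lceil\log(17d)\rceil$. By (3), every spoke of level $j$ satisfies
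$$\log(1+|z|_{M_0}^2)\le\lambda_j.\tag{4}$$
We refer to distances in the norm $|\cdot|_S$ as $S$-distances.

**Definition 11** *A star of level $j$ is* improving *for $S$ if it has $j\lambda_j+1$ spokes, each at $S$-distance more than 2 from the span of the preceding ones.*

For example, any $x\in X$ with $|x|_S>2$ is the leaf of an improving star of level 0 with center 0.

Our local search starts from the empty forest. In each round it adds an improving star. It then deletes leaves and stars that violate the conditions for being pruned, one at a time, until none remain.

**Lemma 12** *The local search lasts $O(d^2)$ rounds.*

**Proof** Consider the potential
$$\Psi=\log\frac{\det S}{\det M_0}-\#\{\text{leaves}\}-\sum_{\text{stars}}j\lambda_j .$$
Let $\Gamma$ be the Gram matrix, for $|\cdot|_S$, of the $n=j\lambda_j+1$ spokes of an improving star. Adding the star multiplies $\det S$ by $\det(I+\Gamma)\ge\det\Gamma>4^n$. So $\Psi$ grows by more than $2n-n-j\lambda_j=1$.

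Deleting a leaf with $|z|_S^2\le1/2$ multiplies $\det S$ by $1-|z|_S^2\ge1/2$. Deleting a star with at most $j$ leaves lowers $\log\det S$ by at most $j\lambda_j$, by (4). Neither step decreases $\Psi$.

The spokes of an improving star are linearly independent, so all levels are at most $d$. By (4) and Lemma 10, $\Psi\le2d\lambda_d=O(d^2)$ after every round. Initially $\Psi=0$. ■

When no improving star exists, each small Euclidean ball in $X$ is also small in $S$-distance, except in a few directions. We turn this into a width bound with the majorizing measure theorem.

**Theorem 13 (Fernique; Talagrand, 1987)** *For a finite subset $T$ of a Euclidean space, $\mathbb E\max_{x\in T}\langle g,x\rangle$ is within absolute constant factors of*
$$\inf_\mu\max_{x\in T}\int_0^\infty\sqrt{\log\frac1{\mu(\mathrm{Ball}(x,r))}}\,dr,$$
*where $\mu$ ranges over probability measures on $T$.*

**Lemma 14** *If no star is improving for $S$, then $\sigma(S)\le2$ and $w(S)\le C\sqrt{\log d}$.*

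**Proof** Stars of level 0 give $\sigma(S)\le2$. For the width, it suffices to bound $\mathbb E\max_{x\in T}\langle S^{-1/2}g,x\rangle$ for every finite $T\subseteq X$.

Fix $a\in T$ and $j\ge1$, and try to build an improving star greedily. The attempt fails. So there is a subspace $U$ of dimension at most $j\lambda_j$ such that $x-a$ is within $S$-distance $2^{1-j}$ of $U$ for all $x\in X_j(a)$.

The $S$-orthogonal projections of these vectors to $U$ lie in an $S$-ball of radius 4. Cover that ball by at most $(1+2^{j+3})^{j\lambda_j}$ balls of radius $2^{-j}$. Two points that project into the same small ball are at $S$-distance at most $\sqrt{4+16}\cdot2^{-j}$. Hence $T\cap X_j(a)$ contains a $5\cdot2^{-j}$-net $N(a,j)$, for $S$-distance, of size at most $2^{(j+4)j\lambda_j}$.

By Theorem 13 and (2), there is a measure $\mu$ on $T$ whose integral for Euclidean balls is at most $C\sqrt{\log d}$ at every $x$. Define $\nu$ as follows: draw $a\sim\mu$, draw $j\ge1$ with probability $2^{-j}$, and output a uniform point of $N(a,j)$. For $x\in T$,
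$$\nu\big(\mathrm{Ball}_S(x,5\cdot2^{-j})\big)\ge2^{-j-(j+4)j\lambda_j}\,\mu\big(\mathrm{Ball}(x,2^{-j})\big).$$
The $S$-diameter of $T$ is at most 4. So the integral for $\nu$ and $S$-balls is at most
$$\sum_{j\ge1}5\cdot2^{-j}\left(\sqrt{\log\frac1{\mu(\mathrm{Ball}(x,2^{-j}))}}+\sqrt{j+(j+4)j\lambda_j}\right).$$
The first terms sum to at most 10 times the integral for $\mu$. The second terms sum to $O(\sqrt{\log d})$. Now apply Theorem 13 in the norm $|\cdot|_S$. ■

A local oracle need not be able to find every improving star. It can find one whenever the width is large.

**Lemma 15** *Let $S$ be the matrix of a forest. There is a polynomial-time routine, using a local oracle, that returns either an improving star or nothing. If $w(S)>C\log^2d$, it returns a star with probability at least $1/4$.*

**Proof** Let $J=\lceil\log(8d^2)\rceil$ and $a_0=0$. At each level $j=0,\dots,J-1$, start with $U=\{0\}$ and repeat the following. Draw a fresh $G\sim N(0,S^{-1})$ and let $y$ maximize $\langle G,\cdot\rangle$ over $X_j(a_j)$.

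- If $|y|_S>2$, return the star of level 0 with center 0 and leaf $y$.
- Otherwise, if $y-a_j$ is at $S$-distance more than $2^{1-j}$ from $U$, record $y$ and enlarge $U$ to contain $y-a_j$. Once $j\lambda_j+1$ points are recorded at this level, return them as a star with center $a_j$.
- Otherwise, set $a_{j+1}=y$ and go to the next level.

The number of draws is at most some $L=O(\log^3d)$. For the analysis, put
$$X'=\{x\in X:|x|_S\le2\},\qquad \phi_j(a)=\mathbb E\sup_{x\in X'\cap X_j(a)}\langle G,x\rangle .$$
Consider one draw, with $a=a_j\in X'$ and $U$ fixed by the past. Let $D$ be the set of $x\in X'\cap X_j(a)$ for which $x-a$ is within $S$-distance $2^{1-j}$ of $U$. We claim that, with probability at least $1-1/(4L)$,
$$\langle G,y-a\rangle\ge\phi_j(a)-C\log d,\qquad \langle G,x-a\rangle\le\phi_{j+1}(x)+C\log d\quad\text{for all }x\in D.\tag{5}$$
The first inequality is Gaussian concentration for the supremum over $X'\cap X_j(a)$, where $|x-a|_S\le4$.

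For the second, let $\Pi$ be the $S$-orthogonal projection to $U$. Since $\dim U=O(\log^2d)$, with the required probability $\langle G,\Pi(x-a)\rangle\le C\log d$ for all $x\in D$. By Sudakov's inequality and (2), $D$ splits into at most $\exp(C4^j\log d)$ pieces $H$ of Euclidean diameter at most $2^{-j-1}$. Put
$$Z_H=\sup_{x\in H}\langle G,(I-\Pi)(x-a)\rangle.$$
The $\Pi$ part of the process is centered and independent of the rest. Jensen's inequality therefore gives $\mathbb EZ_H\le\phi_{j+1}(x)$ for every $x\in H$. Each $Z_H-\mathbb EZ_H$ is subgaussian with parameter $2^{1-j}$, so by a union bound all these deviations are at most $C\sqrt{\log d}$. This proves the claim.

With probability at least $3/4$, (5) holds at every draw. Suppose it does and nothing is returned. The first draw $G_0$ then produces $a_1$, and $\langle G_0,a_1\rangle=\|G_0\|$. Applying (5) to the last draw of each level gives
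$$\|G_0\|\le\phi_J(a_J)+2CJ\log d=O(\log^2d),$$
since $\phi_J(a_J)\le2^{-J}\,\mathbb E|G|\le1$ by (3). But the median of $\|G_0\|$ is at least a constant times its mean $w(S)$. If $w(S)$ exceeds a large multiple of $\log^2d$, the routine therefore returns nothing with probability at most $\frac14+\frac12$. ■

The two main upper bounds now follow.

**Theorem 16 (Restatement of Theorem 2)** *Every $X$ has a design $M$ with $\sigma(M)\le1$, $w(M)\le C\sqrt{\log d}$ and $\mathsf{Vol}(K)\sqrt{\det M}\le C^d$.*

**Proof** Run the local search until no improving star exists, which happens by Lemma 12. Take four times the design of Lemma 10, and apply Lemma 14 and (2). ■

**Proof of Theorem 3** The first bound follows from Theorem 16 and Lemma 8. For the second, run the local search with the routine of Lemma 15, and stop after $C\log(d/\delta)$ consecutive calls return nothing. By Lemma 12 and a union bound, the final forest has $w(S)\le C\log^2d$ with probability at least $1-\delta/10$. Its design has $w+\sigma\sqrt\kappa\le C\kappa^{5/2}$ and determinant at most $C^d$. Apply Lemma 8. ■

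## 4. Lower bounds

We first build a set in dimension $k$ on which it is expensive to confine $v$ to a region of small diameter. We then place about $d/k$ such sets in orthogonal subspaces, with $k$ of order $\kappa$. A procedure that is correct on all of them must confine $v$ on most of them.

**Lemma 17** *For large $k$ there is a set $X^{(k)}=\{e_1,\dots,e_k,y_1,\dots,y_N\}\subset\mathbb R^k$, with $N=k^3$, that has the following properties.*

1. *$|y_i|\le2$ for all $i$.*
2. *Any $k$ distinct $y_i$ have determinant at least $k^{-9k}$ in absolute value.*
3. *Let $P$ be a polytope whose facet normals, up to sign, come from the $e_i$ and at most $k^2$ of the $y_i$. If $P$ has diameter $\Delta$ in the norm defined by $X^{(k)}$, then $\mathsf{Vol}(P)\le(20\Delta/\sqrt k)^k$.*

**Proof** Take independent $y_i\sim N(0,I/k)$. We show that each property fails with probability $o(1)$. For the first, this is the Gaussian tail bound.

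For the second, the absolute determinant of $k$ of the vectors is distributed as $k^{-k/2}\prod_{i=1}^k\chi_i$, with independent chi variables. Since $\mathbb E\chi_i^{-1/2}\le\mathbb E\chi_1^{-1/2}<2$, it falls below $k^{-9k}$ with probability at most $2^kk^{-4k}$. There are at most $k^{3k}$ choices of vectors.

If the third property fails, scaling gives such a polytope $P$ with volume 1, centroid 0, and diameter less than $s=\sqrt k/20$. Its Euclidean diameter is at most $k$, so all its Euclidean widths are at least $k^{1-k}$. The distance from the centroid to a supporting hyperplane is at least $1/(k+1)$ of the corresponding width. All these distances therefore lie in $[k^{-2k},k]$.

Round them down to powers of 2 in each permitted normal direction. This gives a polytope $P'$ with $P/2\subseteq P'\subseteq P$. For a fixed set $I$ of $k^2$ indices, there are at most $k^{8k^2}$ candidates for $P'$, and they depend only on $(y_i)_{i\in I}$.

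Fix a candidate of volume at least $2^{-k}$. The body $L=P'-P'$ has volume at least 1 by the Brunn–Minkowski inequality. Santaló's inequality then gives $\mathsf{Vol}(L^\circ)\le(2\pi e/k)^k$. If $P'$ has diameter at most $s$, then $y_i\in sL^\circ$ for all $i\notin I$. These events are independent, and each has probability at most
$$(k/2\pi)^{k/2}s^k(2\pi e/k)^k=(e\sqrt{2\pi}/20)^k<1/2.$$
The total failure probability is at most $N^{k^2}k^{8k^2}2^{-(N-k^2)}=o(1)$. ■

Let $\theta=1/(20\sqrt{\ln k})$. Draw $v$ uniformly from $\Omega=[-\theta,\theta]^k\cap K$, where $K$ is the unit ball defined by $X^{(k)}$. Hoeffding's inequality and property 1 give
$$\mathsf{Vol}(\Omega)\ge\theta^k,\qquad\Pr[\|v\|>1/2]\le1/k.\tag{6}$$

Consider a run of a deterministic procedure on $X^{(k)}$, and let $\tau$ be its number of queries. Its *cell* is the convex set of points of $\Omega$ consistent with its answers. The run is *narrow* if the cell has $\|\cdot\|$-diameter at most $4\varepsilon$. It is *good* if it is narrow and $\|v\|\le1/2$. It is *correct* if the output has error at most $\varepsilon$. Put
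$$q=k\log\frac{\theta\sqrt k}{81\varepsilon},\qquad Z=2^{(q-\tau)/2}\big(\mathbf 1_{\rm good}+k^{-k/4}\mathbf 1_{\rm correct}\big).$$

**Lemma 18** *For large $k$, every deterministic procedure has $\mathbb EZ\le14$.*

**Proof** The queries at $y_i$ give a best lower bound and a best upper bound on $\langle v,y_i\rangle$. Call $y_i$ *pinned* once one of these is within $4\varepsilon$ of $\langle v,y_i\rangle$. A pinned vector stays pinned, and each query pins at most one vector. Fix an integer $t$. We bound the volume of the points $v$ whose run is good and has $\tau\le t$.

The cell of a good run lies in $0.9K$. So each of its facets is orthogonal to a coordinate vector or to a pinned $y_i$. If at most $k^2$ vectors are pinned, property 3 bounds its volume by $(80\varepsilon/\sqrt k)^k$. There are at most $2^t$ such cells.

If more than $k^2$ vectors are pinned, then $k$ of them were pinned within the first $t'=t-k^2+k$ queries. There are at most $2^{t'}$ transcripts truncated at that time. Each offers at most $(2N)^k$ choices of $k$ vectors together with one of their two bounds. By property 2, each choice confines $v$ to volume at most $(8\varepsilon k^9)^k$. For large $k$, the total is at most
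$$2^{t-k^2+k}(16\varepsilon k^{12})^k\le2^t(\varepsilon/\sqrt k)^k.$$

Adding the two cases and using (6) gives $\Pr[\text{good},\ \tau\le t]\le2^{t-q}$. Hence
$$\mathbb E\big[2^{(q-\tau)/2}\mathbf 1_{\rm good}\big]\le\sum_t2^{(q-t)/2}\min\{1,2^{t-q}\}=\sum_t2^{-|t-q|/2}<7.$$
A fixed output is correct on a set of volume at most $(2\varepsilon)^k$, because $X^{(k)}$ contains the coordinate vectors. So $\Pr[\text{correct},\ \tau\le t]\le2^{t-q}k^{k/2}$. The same sum, with $q-\frac k2\log k$ in place of $q$, bounds the second term of $\mathbb EZ$ by 7. ■

**Proof of Theorem 4** Let $k\le d$ be the largest integer with $6k^216^k\le d/\delta$. Then $k=\Theta(\kappa)$, and $k$ is large when $d$ is. Split the coordinates into $n=\lfloor d/k\rfloor$ blocks of sizes $k_\ell\in[k,2k)$. Let $X$ be the union of the sets $X^{(k_\ell)}$, each placed in its own block. Draw the blocks $v_\ell$ of $v$ independently as above.

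By fixing the coins, we may assume that the procedure is deterministic, makes at most $Q$ queries, and fails with probability at most $\delta$. Each query concerns one block. Given any transcript, the blocks are therefore independent and uniform on their cells. Define $q_\ell$ and $Z_\ell$ from the queries and output in block $\ell$.

*An upper bound on $\mathbb E\prod_\ell Z_\ell$.* Let $F_\ell$ be the supremum of the conditional expectation of $Z_\ell$, given the current history of block $\ell$, over all ways to continue and finish in that block. Initially $F_\ell\le14$ by Lemma 18. A query changes only one $F_\ell$ and does not increase it in expectation. So $\prod_\ell F_\ell$ is a supermartingale. At the end it dominates the conditional expectation of $\prod_\ell Z_\ell$, by independence. Thus
$$\mathbb E\prod_\ell Z_\ell\le14^n.\tag{7}$$

*Most blocks are good.* Suppose the final cell $P$ of a block has diameter $\Delta>4\varepsilon$, attained by points $p,p'$ of its closure. The sets $p+\frac14(P-p)$ and $p'+\frac14(P-p')$ lie in that closure and are at distance at least $\Delta/2>2\varepsilon$. The output is wrong on all of one of them. So this block fails with conditional probability at least $4^{-k_\ell}\ge16^{-k}$.

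Let $W$ be the event that at least $n/k$ blocks are not narrow. Given a transcript in $W$, the procedure fails with probability at least
$$\beta=1-\exp(-16^{-k}n/k).$$
We have $\beta>0$, and $\beta\ge1-e^{-3\delta}\ge3\delta/2$ by the choice of $k$. Therefore $\Pr[W\text{ or failure}]\le\delta/\beta\le2/3$. By (6) and Markov's inequality, more than $6n/k$ blocks have $\|v_\ell\|>1/2$ with probability at most $1/6$.

So with probability at least $1/6$, all blocks are correct and all but $7n/k$ are good. On this event,
$$\prod_\ell Z_\ell\ge2^{(\sum_\ell q_\ell-Q)/2}(2k)^{-7n/2}.$$
Comparing with (7) gives
$$Q\ge\sum_\ell q_\ell-O(n\log k)=d\log\frac{\sqrt{\kappa/\log\kappa}}{\varepsilon}-O(d).\qquad■$$

We finish with the black-box model, in which the oracle chooses the errors.

**Proof of Theorem 5** Let $v\sim N(0,s^2I)$ with $s=100\varepsilon/\sqrt d$, so that $|v|\le1$ with probability at least $0.99$. On a query $(x,t)$, our oracle computes the mean of $f(x)$ given its earlier answers. It returns this mean if that is a valid answer. Otherwise it *reveals* $f(x)$ exactly. Fix the coins so that the procedure succeeds with probability at least $0.65$, and stop any run that would exceed its cost bound.

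The posterior is always the Gaussian restricted to an affine subspace and to some slabs. By concentration for strongly log-concave measures, a reveal has conditional probability $p\le2e^{-t^2/2s^2}$. Charge the query $1+\ln(1/p)$ if it causes a reveal, and $\ln(1/(1-p))$ if not. The expected charge is at most
$$3\sqrt p\le C_A\,c(t)/c(s).$$
Here we use $c(t)\ge c(s)$ for $t\le s$, and $c(t)\ge A^{-1}(s/t)^{\log A}c(s)$ for $t>s$.

Suppose the cost is at most $d\,c(s)/(8C_A)$. By Markov's inequality, with probability at least $0.4$ the procedure succeeds with total charge at most $d/2$.

Now simulate the procedure without the oracle. Guess whether each query causes a reveal, using the probability $p$ computed from the simulated history. Measure $f(x)$ exactly at each guessed reveal. Abort if the history becomes impossible or more than $d/2$ measurements are needed. A true run of charge at most $d/2$ is reproduced with probability at least $e^{-d/2}$. So the simulation succeeds with probability at least $0.4e^{-d/2}$.

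Given everything the simulation sees, $v$ is still Gaussian with variance $s^2$ on an affine subspace of dimension $n\ge d/2$. The output is correct on a set of diameter at most $2\varepsilon$. By the isodiametric inequality, that set has probability at most
$$\big(e\varepsilon^2/(ns^2)\big)^{n/2}\le(2e/10^4)^{d/4}<0.4e^{-d/2}.$$
This is a contradiction. Since $c(s)\ge A^{-7}c(\varepsilon/\sqrt d)$, the theorem follows. ■

## 5. Open Problems

Our query bounds hold for every compact set. The running time guarantee for non-convex sets, however, uses a local oracle, while Paes Leme and Schneider need only linear optimization over $X$. It also has $5/2$ in place of the optimal constant $1/2$.

**Question 1** *Can an efficient procedure attain $O(d\log(\kappa/\varepsilon))$ queries on non-convex sets with only a linear optimization oracle? Can it attain the optimal constant with a local oracle?*

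Theorems 3 and 4 still differ by $\frac12d\log\log\kappa+O(d)$. The hard sets of Theorem 4 are finite, and the proof uses the scarcity of query directions.

**Question 2** *What is the worst-case query complexity up to $O(d)$? For convex $X$ and constant $\delta$, do $d\log(1/\varepsilon)+O(d)$ queries suffice?*

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inf. Theory*, 63, 2017.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

K. Bezdek and A. E. Litvak. On the vertex index of convex bodies. *Adv. Math.*, 215, 2007.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

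P. Bizeul. Optimal MM* bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511v3, 2026.

A. Drucker. Improved direct product theorems for randomized query complexity. *Comput. Complexity*, 21, 2012.

Y. Filmus, S. Moran, and E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.

M. L. Fredman. How good is the information theory bound in sorting? *Theoret. Comput. Sci.*, 1, 1976.

E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to n. *Funct. Anal. Appl.*, 15, 1981.

E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *J. Mach. Learn. Res.*, 17, 2016.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

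D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM J. Comput.*, 28, 1999.

R. Paes Leme and J. Schneider. Costly zero order oracles. In *COLT*, 2020.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 12, 1964.

M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 159, 1987.
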